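# Efficient Online Hashing Needs Almost Polynomially Many Bits Where One Bit Suffices, Assuming Near-Exponential LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online hashing aims to learn compact binary codes from a stream of similar and dissimilar pairs. We study the most favorable case, in which one hyperplane with margin $\gamma$ hashes every pair correctly. The pair labels are then easy to predict, and standard methods learn codes of about $\gamma^{-4}$ bits in polynomial time. We show that much shorter codes cannot be learned efficiently if Learning with Errors (LWE) in dimension $n$ is $2^{n^\kappa}$-hard for circuits for every $\kappa<1$. For every $\varepsilon>0$ there are noiseless i.i.d. streams, with arbitrarily small $\gamma$ and dimension at most $1/\gamma$, on which a learner of cost $\mathrm{poly}(1/\gamma)$ needs $2^{(\log(1/\gamma))^{1-\varepsilon}}$ bits to beat random guessing by a constant. The bound holds for arbitrary efficient encoders and decoders, even if the query is not compressed. On these streams, no efficient learner with any code length has noticeably smaller similarity loss, at similarity threshold zero, than the constant hash function. A similar lower bound holds for the number of tables in multi-model hashing.

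## 1 Introduction

Compact binary codes make a large collection cheap to store and fast to search. Data-independent methods draw the hash functions at random, and they often need long codes. Data-dependent methods learn the hash functions from examples, in the hope of finding a short code whenever the data admit one.

Huang, Yang and Zheng [1] studied this task for streams of labelled pairs. They sought an efficient update rule whose cumulative similarity loss stays bounded when a perfect hash function exists. Their bound charges a comparator for disagreeing with codes inferred by the algorithm itself, so a perfect hash function can still receive a large charge. Two questions remain.

- If a short perfect hash function exists, can an efficient learner find some short code that preserves similarity?
- If long codes are allowed, can it at least make the similarity loss small?

We answer both questions negatively under a quantitative LWE assumption. The answer is negative even when the perfect hash function is a single linear bit with margin $\gamma$. In that case the perceptron learns the bit from point labels, and a quadratic perceptron learns to predict the pair labels. The obstacle is that a hash function must summarize a point before its partner is known.

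The proof starts from a known fact: a low-degree polynomial in the secret key decrypts an LWE ciphertext except on a rare tail event. Earlier reductions treat this event as label noise. We treat it as an erasure and repair it. Each pair is built from many rows of ciphertexts, and each of its two points is assigned a row. The set of rows containing an erasure selects one entry of a random table, and that entry is the hidden hash bit. A point with an intact row decrypts the entry, while a point with an erased row holds it in the clear. Without the key only the clear entries are useful. Two points share a tiny fraction of them, and the encoder cannot tell which.

The contributions are as follows. Both assume that LWE is $2^{n^\kappa}$-hard for circuits for some $\kappa\in(3/4,1)$, and both concern learners of polynomial cost.

1. **A lower bound on code length** (Theorem 6). Constant advantage over guessing requires $r$ bits with $\log r\ge(\log(1/\gamma))^{4-3/\kappa-o(1)}$. Under $2^{n/\log n}$-hardness, the bound improves to $r\ge\gamma^{-1/\mathrm{poly}(\log\log(1/\gamma))}$.
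2. **Consequences for the two models of [1].** At similarity threshold zero, the similarity loss is at least $1-o(1)$ times that of the constant hash function (Corollary 7). Multi-model hashing needs nearly as many tables as item 1 requires bits (Theorem 9).

Sec. 2 reviews related work, and Sec. 3 defines the model and the hard stream. Sec. 4 constructs the hyperplane that hashes this stream perfectly. Sec. 5 proves the bounds, Sec. 6 treats multiple models, and Sec. 7 concludes.

## 2 Related Work

Many hashing methods optimize a surrogate objective by incremental updates [1]–[3]. Mistake bounds are available when a target code is supplied for each point [4], since each bit is then an ordinary classifier. Another approach learns a metric online [5], [6] and applies random hyperplanes [7]. It gives the upper bound that we recall in Sec. 5.2.

Lower bounds for locality-sensitive hashing [8], [9] show that good hash families do not exist for certain geometries. In our instances a perfect one-bit function exists. Wikum, Mishra, Saberi and Wagner [10] give a retrieval task with a small perfect ReLU query encoder that statistical-query algorithms cannot learn. There every retrieval rule is hard to learn, whereas our pair labels are easy to predict.

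The closest work on pairwise supervision concerns label proportions in bags of size at most two. Saket [11], [12] gives a semidefinite algorithm for halfspaces in that setting. He also proves that satisfying more than a $4/9+o(1)$ fraction of the bags is NP-hard when the hypothesis is a function of constantly many halfspaces. Under our stronger assumption, the hypothesis may have any form and its output may have almost polynomially many bits. Trade-offs between communication and computation, for specially designed functions, were studied by Harsha et al. [13].

Several tools are borrowed. Klivans and Sherstov [14] used the decryption function of Regev's LWE cryptosystem [15] as a hard concept. Decoding a periodic signal by a low-degree polynomial outside a tail event underlies the hardness of learning noisy halfspaces, due to Daniely [16], Diakonikolas, Kane, Manurangsi and Ren [17], and Tiegel [18]. We use the encryption scheme of [19], and Newman's polynomials [20] in the manner of Beigel, Reingold and Spielman [21]. Lemma 5 is a variant of the one-way communication bound for indexing [22]. The new ingredient is the repair of erasures by overlapping tables, which removes the noise and produces the bound on code length.

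## 3 Modelling a Hard Stream for Hash Function Learning

### 3.1 Formulation

In round $t$, two points $\mathbf x^t,\mathbf y^t$ in the unit ball of $\mathbb R^d$ arrive with a label $s^t\in\{\pm1\}$, where $+1$ means similar. A sequence or distribution of such triples is **$\gamma$-realizable** if there is a unit vector $\mathbf u$ such that every triple satisfies
$$|\mathbf u^T\mathbf x|\ge\gamma,\qquad|\mathbf u^T\mathbf y|\ge\gamma,\qquad s=\operatorname{sgn}(\mathbf u^T\mathbf x)\operatorname{sgn}(\mathbf u^T\mathbf y).$$

Before round $t$, an **$r$-bit learner** uses its coins and the earlier triples to choose an encoder and a decoder,
$$h^t:\mathbb R^d\to\{\pm1\}^r,\qquad g^t:\{\pm1\}^r\times\mathbb R^d\to\{\pm1\}.$$
It errs if $g^t(h^t(\mathbf x^t),\mathbf y^t)\ne s^t$, and it then sees the whole triple. Its **cost** is the size of a randomized Boolean circuit that performs all rounds, including the evaluations of $h^t$ and $g^t$. The model covers linear, kernel and deep hashing, as well as quantization with an uncompressed query.

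When both points are hashed, let $D_h$ be the Hamming distance between their codes. For a similarity threshold $\alpha\ge0$ and a dissimilarity ratio $\beta\in(0,1]$, the **similarity loss** of [1] is
$$R=\begin{cases}\max\{0,\ D_h-\alpha\},&s=1,\\ \max\{0,\ \beta r-D_h\},&s=-1.\end{cases}$$

### 3.2 Hardness Assumption

We write $\log$ for the binary logarithm.

**Assumption LWE($\lambda$).** For all large $n$ there are a prime $q\in[n^4,2n^4]$ and a distribution $\chi$ on the integers in $[-n^2,n^2]$ with the following property. Let $\bar n=3n\lceil\log q\rceil$, let $\mathbf A\in\mathbb Z_q^{n\times(\bar n+1)}$ and $\mathbf v\in\mathbb Z_q^n$ be uniform, and let $\mathbf e\sim\chi^{\bar n+1}$. No circuit of size $2^{\lambda(n)}$ distinguishes $(\mathbf A,\mathbf A^T\mathbf v+\mathbf e)$ from uniform with advantage above $2^{-\lambda(n)}$.

For $\lambda=n^\kappa$ with any $\kappa<1$, this follows from the circuit version of [17, Assumption 2.4] by truncating the Gaussian error. We also consider $\lambda=n/\log n$. The $2^{O(n/\log\log n)}$-time attacks known for some narrow error distributions (see [23]) are slower than either bound.

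Fix $\kappa>3/4$ and assume LWE($\lambda$) with $n^\kappa\le\lambda\le n$. All statements below are for sufficiently large $n$. Set
$$L=\lceil\log n\rceil,\qquad\Lambda=\lfloor\lambda/L^2\rfloor,\qquad\ell=\lceil2\lambda\bar n/\Lambda^2\rceil,\qquad m=2^{\lfloor\Lambda/(\ell^3L^2)\rfloor}.$$
Since $\ell=\Theta(nL^5/\lambda)$, we have
$$L^4\le\ell\le n,\qquad\log m=\Theta\!\left(\frac{\lambda^4}{n^3L^{19}}\right)\ge n^{\Omega(1)},\qquad\ell^3L^2\log m\le\Lambda.\tag{1}$$

Let $\mathcal S$ be the family of subsets of $[m]$ of size at most $\ell$. A **position** is a pair $p=(j,S)\in[m]\times\mathcal S$, and $j$ is its **row**. The number $M$ of positions satisfies
$$M\le m^{2\ell},\qquad M^\ell\le2^\Lambda.\tag{2}$$

### 3.3 Encryption with Erasures

The secret key is a uniform $\mathbf z\in\{\pm1\}^{\bar n}$. The public key is $(\mathbf A,\mathbf A\mathbf z)$ for a uniform $\mathbf A\in\mathbb Z_q^{n\times\bar n}$. A bit $\sigma\in\{\pm1\}$ is encrypted as $(\mathbf a,b)$, where
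$$\mathbf a=\mathbf A^T\mathbf v+\mathbf e,\qquad b=\mathbf v^T\mathbf A\mathbf z+e_0+\tfrac{1-\sigma}2\lfloor q/2\rfloor\pmod q,$$
with fresh uniform $\mathbf v$ and fresh errors from $\chi$. Residues are represented in $(-q/2,q/2)$. The **phase** of a vector $(\mathbf a,b)$ at a candidate key $\mathbf z'\in\{\pm1\}^{\bar n}$ is the real number
$$\theta(\mathbf z')=(b-\mathbf a^T\mathbf z')/q.$$
It is affine in $\mathbf z'$, lies in $\frac1q\mathbb Z$, and has absolute value at most $\bar n$.

**Lemma 1.** *Encrypt any $M$ fixed bits independently.*

*(a) Every encryption of $\sigma$ satisfies $\sigma\cos(2\pi\theta(\mathbf z))\ge3/4$.*

*(b) Given the public key, a circuit of size $2^{\lambda/2}$ distinguishes the ciphertexts from independent uniform vectors with advantage at most $2M2^{-\lambda}$.*

*(c) Given $\mathbf z$, such a circuit distinguishes their $\mathbf a$-parts from independent uniform vectors with advantage at most $M2^{-\lambda}$.*

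*Proof.* Modulo 1, the phase $\theta(\mathbf z)$ is within $((\bar n+1)n^2+1)/q=o(1)$ of $(1-\sigma)/4$. This gives (a).

The maps $\mathbf z\mapsto\mathbf A\mathbf z$ form a universal family. By the leftover hash lemma [24], the public key is within statistical distance $\frac12\sqrt{q^n/2^{\bar n}}\le q^{-n}$ of a uniform matrix. For a uniform public key, each ciphertext is an LWE vector plus a fixed shift. Replace the ciphertexts by uniform vectors one at a time. Each step can be simulated in size $2^{\lambda/2}+M\,\mathrm{poly}(n)\le2^\lambda$, with auxiliary randomness fixed by averaging. The total advantage is at most $M2^{-\lambda}+2q^{-n}$, which gives (b).

The same hybrid argument gives (c), because $\mathbf z$ is independent of $\mathbf A$ and the $\mathbf a$-parts. ∎

Consider an array $\mathbf c$ with one ciphertext at each position, and write $\theta_p$ for the phase at position $p$. Call $p$ **large** if $|\theta_p(\mathbf z)|>\Lambda$, and **erased** if $|\theta_p(\mathbf z)|>2\Lambda$. The array is **sparse** if at most $\ell$ positions are large.

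**Lemma 2.** *For any plaintexts, the array fails to be sparse with probability at most $2M2^{-\lambda}$ over the keys and the encryption.*

*Proof.* A large position has $|\mathbf a^T\mathbf z|/q>\Lambda-1/2$. For uniform $\mathbf a$, Hoeffding's inequality bounds the probability of this event by $2e^{-2(\Lambda-1/2)^2/\bar n}\le e^{-\Lambda^2/\bar n}$. For independent uniform vectors, the event therefore occurs at $\ell$ or more positions with probability at most $M^\ell e^{-2\lambda}\le2^{-\lambda}$. This can be tested in size $M\,\mathrm{poly}(n)$ given $\mathbf z$, so Lemma 1(c) completes the proof. ∎

### 3.4 The Stream

A **table** is a vector $\boldsymbol\sigma\in\{\pm1\}^{\mathcal S}$. The next lemma turns a row, an array and a table into a point. Its proof is left to Sec. 4.

**Lemma 3.** *There are $\gamma=2^{-\Theta(\Lambda L)}$, a dimension $d\le1/\gamma$, unit vectors $\mathbf u(\mathbf z)\in\mathbb R^d$, and a map $\Phi(j,\mathbf c,\boldsymbol\sigma)$ into the unit ball of $\mathbb R^d$, defined for all arrays, with the following properties.*

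*(a) $\Phi$ has rational coordinates of $\mathrm{poly}(n)$ bits and is computable in time $\gamma^{-O(1)}$ without the secret key.*

*(b) $\Phi(j,\mathbf c,\boldsymbol\sigma)$ depends on the argument $\boldsymbol\sigma$ only through the entries $\sigma_S$ with $j\in S$.*

*(c) Let $\mathbf c$ be sparse, and let $S^*\in\mathcal S$ be the set of rows containing an erased position. If position $(j,S)$ encrypts $\sigma_S$ for every $S$, then*
$$\sigma_{S^*}\,\mathbf u(\mathbf z)^T\Phi(j,\mathbf c,\boldsymbol\sigma)\ge\gamma.$$

The keys are drawn once. Each triple is then generated independently as follows.

1. Draw a uniform table $\boldsymbol\sigma$, a uniform label $s$, and a uniform ordered pair of distinct rows $i,j$.
2. At every position $(j,S)$ encrypt $s\sigma_S$. At every position $(j',S)$ with $j'\ne j$ encrypt $\sigma_S$. Call the array $\mathbf c$.
3. Form the triple with $\mathbf x=\Phi(i,\mathbf c,\boldsymbol\sigma)$, $\mathbf y=\Phi(j,\mathbf c,s\boldsymbol\sigma)$ and label $s$.
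4. If $\mathbf c$ is not sparse, replace the triple by $(\mathbf u/\sqrt d,\ s\mathbf u/\sqrt d,\ s)$, where $\mathbf u=\mathbf u(\mathbf z)$.

Let $\mathcal P$ be the resulting distribution. On a sparse array, Lemma 3(c) gives the two points the signs $\sigma_{S^*}$ and $s\sigma_{S^*}$, each with margin $\gamma$. The replacement triple has margin $1/\sqrt d\ge\gamma$. Hence $\mathcal P$ is $\gamma$-realizable for every choice of keys. Steps 1–3 need only the public key.

## 4 Construction of the Zero-loss Hyperplane

We represent a point by the coefficients of a low-degree polynomial in the key. This polynomial must locate the erasures and then read the table entry that they select.

### 4.1 Locating the Erasures

Each erasure test has a low-degree rational approximation. Clearing all $M$ denominators would cost degree at least $M$, which is far too much. We avoid this by making the factor of each position almost 1 when that position is not large, and then truncating the product.

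**Lemma 4.** *For the sets $E$ of at most $\ell$ positions, there are polynomials $\omega_E$ in the phases, of degree $O(\Lambda)$, with the following properties.*

*(a) If all phases lie in $[-\bar n,\bar n]$, then $\sum_E|\omega_E|\le2^{O(\Lambda L)}$.*

*(b) If the array is sparse with erased set $E^*$, then at the true key*
$$\omega_{E^*}\ge2^{-\Lambda},\qquad\sum_{E\ne E^*}|\omega_E|\le\omega_{E^*}/12.$$

*Proof.* Put $\tau=2\Lambda+1/(2q)$, $J=\lceil\log(2q\tau)\rceil=O(L)$ and $H=2L$. Let
$$V(y)=\prod_{k=0}^J(1+2^ky),\qquad\Gamma=V(1)^H=2^{O(L^3)}.$$
For $y\ge0$ we have $V(y)\ge1$ and $|V(-y)|\le V(y)$. For $y\in[2^{-J},1]$, some $2^ky$ lies in $[1,2]$, so $|V(-y)|\le V(y)/3$. Define the nonnegative polynomials
$$P_0(\psi)=V(1-\psi)^H/\Gamma,\qquad P_1(\psi)=\psi^HV(\psi-1)^H/\Gamma.$$
They have degree $O(L^2)$, with $P_0(0)=1$ and $P_1(0)=0$. The absolute values of the coefficients of $V(1-\psi)$ sum to at most $\prod_k(1+2^{k+1})\le V(1)^2$, and the same holds for $V(\psi-1)$. So the corresponding sums for $P_0-1$ and $P_1$ are at most $\Gamma$.

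Let $K$ be the least even integer with $2^K\ge n\Gamma(6M\Gamma)^\ell$. By (1) and (2), $K=O(\ell^2\log m)$. Put $\psi_p=(\theta_p/\tau)^K$ and
$$\omega_E=\sum_{G\supseteq E,\ |G|\le\ell}\ \prod_{p\in E}P_1(\psi_p)\prod_{p\in G\setminus E}\bigl(P_0(\psi_p)-1\bigr).\tag{3}$$
The degree in the phases is $O(\ell KL^2)=O(\Lambda)$. There are at most $(3M)^\ell$ pairs $(E,G)$. If all phases lie in $[-\bar n,\bar n]$, each term is at most $\Gamma^\ell\bar n^{O(\Lambda)}$ in absolute value. This proves (a).

For (b), let $\rho_p$ be $P_1(\psi_p)$ if $p$ is erased and $P_0(\psi_p)$ otherwise. Let $\rho'_p$ be the other of these two values. We claim that
$$\rho_p\ge1/\Gamma,\qquad0\le\rho_p'\le2^{-H}\rho_p\le\rho_p/n^2.\tag{4}$$
Phases lie in $\frac1q\mathbb Z$. Hence $\psi_p\ge1+2^{-J}$ if $p$ is erased, and $0\le\psi_p\le1-2^{-J}$ otherwise. The first bound in (4) now follows from $V(y)\ge1$. The second follows from the ratio $1/3$ when $\psi_p\le2$, and from the factor $\psi_p^H$ when $\psi_p>2$.

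Let $I\supseteq E^*$ be the set of large positions, so $|I|\le\ell$. Put $\Pi=\prod_{p\in I}\rho_p\ge\Gamma^{-\ell}$. We split the terms of (3) into two classes.

*Terms with $G\subseteq I$.* These occur only for $E\subseteq I$, and they sum to
$$\prod_{p\in E}P_1(\psi_p)\prod_{p\in I\setminus E}P_0(\psi_p).$$
This equals $\Pi$ for $E=E^*$. By (4), its total over all other $E$ is at most $((1+n^{-2})^\ell-1)\Pi\le2\Pi/n$.

*Terms with $G\not\subseteq I$.* A position outside $I$ has $0\le\psi_p\le2^{-K}$, so its factor is at most $\Gamma2^{-K}\le1$ in absolute value. At least one such factor occurs. A position in $I$ contributes $P_1(\psi_p)$, $P_0(\psi_p)-1$ or $1$, each at most $\rho_p+1\le2\Gamma\rho_p$ in absolute value. Over all $E$, the absolute values of these terms therefore sum to at most
$$(3M)^\ell(2\Gamma)^\ell\,\Gamma2^{-K}\,\Pi\le\Pi/n.$$

Thus $\omega_{E^*}\ge(1-1/n)\Pi$ and $\sum_{E\ne E^*}|\omega_E|\le3\Pi/n$. Since $\ell\log\Gamma=o(\Lambda)$ by (1), part (b) follows. ∎

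### 4.2 Reading the Table

*Proof of Lemma 3.* Let $Q=70\Lambda$. The Taylor polynomial of $\cos(2\pi\theta)$ of degree less than $Q$ has error at most $(2\pi e|\theta|/Q)^Q\le(\theta/(4\Lambda))^Q$. Rounding its coefficients to $\mathrm{poly}(n)$ bits gives a polynomial $C$ with rational coefficients such that
$$|C(\theta)-\cos(2\pi\theta)|\le\frac18+\Bigl(\frac\theta{4\Lambda}\Bigr)^Q\qquad\text{for }|\theta|\le\bar n.\tag{5}$$
For a set $E$ of positions, let $S(E)$ be the set of their rows. Define
$$B_j=2+\sum_{S\in\mathcal S}\Bigl(\frac{\theta_{j,S}}{4\Lambda}\Bigr)^Q,\qquad f_{j,S}=\begin{cases}\sigma_SB_j,&j\in S,\\ C(\theta_{j,S}),&j\notin S,\end{cases}\qquad F_j=\sum_E\omega_E\,f_{j,S(E)}.$$
The polynomial $F_j$ uses only the table entries with $j\in S$. By (5), $|f_{j,S}|\le B_j$ for every $S$ and every candidate key.

Assume the hypotheses of (c) and evaluate at the true key. If $j\in S^*$, then $\sigma_{S^*}f_{j,S^*}=B_j$. If $j\notin S^*$, row $j$ has no erasure, so $B_j\le2+M2^{-Q}\le3$. Lemma 1(a) and (5) then give
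$$\sigma_{S^*}f_{j,S^*}\ge\tfrac34-\tfrac18-2^{-Q}\ge\tfrac12\ge B_j/6.$$
In both cases, Lemma 4(b) and $S(E^*)=S^*$ yield
$$\sigma_{S^*}F_j(\mathbf z)\ge\omega_{E^*}B_j\left(\tfrac16-\tfrac1{12}\right)\ge2^{-\Lambda-3}.\tag{6}$$

It remains to make $F_j$ linear. As a function of $\mathbf z'\in\{\pm1\}^{\bar n}$, it has degree at most some $\Delta=O(\Lambda)$. By Lemma 4(a) and $B_j\le2+M\bar n^Q$, its absolute value is at most an integer $\Xi=2^{O(\Lambda L)}$. Both bounds hold for all arrays and tables. Write
$$F_j(\mathbf z')=\sum_{U\subseteq[\bar n],\ |U|\le\Delta}\widehat F_j(U)\prod_{k\in U}z'_k,$$
and let $d\le(\bar n+1)^\Delta$ be the number of sets $U$. Put
$$\Phi(j,\mathbf c,\boldsymbol\sigma)=\frac1\Xi\bigl(\widehat F_j(U)\bigr)_U,\qquad\mathbf u(\mathbf z)=\frac1{\sqrt d}\Bigl(\prod_{k\in U}z_k\Bigr)_U.$$
Parseval's identity gives $\|\Phi\|\le1$, and $\mathbf u(\mathbf z)^T\Phi=F_j(\mathbf z)/(\Xi\sqrt d)$. By (6), part (c) and the bound $d\le1/\gamma$ hold with $\gamma=2^{-C_0\Lambda L}$ for a large constant $C_0$.

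Expanding $F_j$ takes $2^{O(\Lambda)}$ additions and multiplications of multilinear polynomials with at most $d$ terms. All coefficients have a common denominator of $\mathrm{poly}(n)$ bits and magnitude at most $2^{\mathrm{poly}(n)}$. This proves (a). ∎

## 5 Analysis

### 5.1 Bounds for Code Length and Similarity Loss

We first bound what can be done with the clear table entries alone. This step is unconditional.

**Lemma 5.** *Fix a row $i$. Let $\boldsymbol\sigma$, $s$ and $j\in[m]\setminus\{i\}$ be independent and uniform. Let $Z\in\{\pm1\}^r$ be a function of $(\sigma_S)_{S\ni i}$. Every prediction of $s$ from $Z$, $j$ and $(s\sigma_S)_{S\ni j}$ errs with probability at least $\frac12-\sqrt{\ell r/(2m)}$.*

*Proof.* Order the sets containing $i$. Let $\iota_S$ be the mutual information, in bits, between $Z$ and $\sigma_S$ given all earlier entries. By the chain rule, $\sum_{S\ni i}\iota_S\le r$.

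Let $Y_j=(\sigma_S)_{S\ni i,j}$. The entries are independent, so conditioning on fewer earlier entries cannot increase the information between $Z$ and $\sigma_S$. Hence $I(Z;Y_j)\le\sum_{S\ni i,j}\iota_S$. Each $S$ has at most $\ell$ elements, so
$$\sum_{j\ne i}I(Z;Y_j)\le\ell r.$$

Fix $j$. By Pinsker's inequality, replacing $Y_j$ by a uniform vector independent of $Z$ changes the law of $(Z,Y_j)$ by at most $\sqrt{(\ln2)I(Z;Y_j)/2}$ in statistical distance. After this replacement, $(Z,sY_j)$ is independent of $s$. The remaining observed entries, $s\sigma_S$ with $i\notin S$, are uniform and independent of $(s,Z,Y_j)$. The error is then exactly $1/2$. Averaging over $j$ and using concavity, the original error is at least
$$\frac12-\sqrt{\frac{(\ln2)\,\ell r}{2(m-1)}}\ge\frac12-\sqrt{\frac{\ell r}{2m}}.\qquad∎$$

**Theorem 6.** *Fix $\kappa>3/4$ and assume LWE($\lambda$) with $n^\kappa\le\lambda\le n$. For every large $n$, the distribution $\mathcal P$ is $\gamma$-realizable in dimension $d\le1/\gamma$, where $\log(1/\gamma)=\Theta(\lambda/\log n)$. The number $r^*=m/\ell$ satisfies*
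$$\log r^*=\Theta\!\left(\frac{(\lambda/n)^3}{(\log n)^{18}}\right)\log\frac1\gamma.$$
*On an i.i.d. stream from $\mathcal P$, every $r$-bit learner of cost at most $2^{\lambda/8}=\gamma^{-\Theta(\log\log(1/\gamma))}$ satisfies, in each of its rounds $t$,*
$$\Pr\bigl[g^t(h^t(\mathbf x^t),\mathbf y^t)\ne s^t\bigr]\ \ge\ \frac12-\sqrt{\frac r{r^*}}.$$
*The probability is over the keys, the stream and the learner's coins. The bound holds even if the learner is given the public key.*

*Proof.* Realizability was shown in Sec. 3.4, and the parameter estimates follow from (1) and Lemma 3. Fix a round $t$. The cost bound gives $t\le2^{\lambda/8}$. We change the experiment twice.

First, omit Step 4 of the sampler in rounds $1,\dots,t$. By Lemma 2, this changes the error probability by at most $2tM2^{-\lambda}$. The experiment now uses only the public key.

Second, replace the array in round $t$ by independent uniform vectors, and compute both points from that array. To bound the change, fix $\boldsymbol\sigma,s,i,j$ for round $t$. Given the public key and an array, a circuit can generate the earlier rounds, run the learner, and test whether it errs in round $t$. By Lemma 3(a), its size is at most $2^{\lambda/8}\gamma^{-O(1)}\le2^{\lambda/2}$. By Lemma 1(b), the error probability changes by at most $2M2^{-\lambda}$.

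In the final experiment, condition on the keys, the earlier rounds, the learner's coins, the uniform array and the row $i$. Then $\boldsymbol\sigma$, $s$ and $j\ne i$ are independent and uniform. By Lemma 3(b), the code $h^t(\mathbf x^t)$ is a function of $(\sigma_S)_{S\ni i}$, and $\mathbf y^t$ is a function of $j$ and $(s\sigma_S)_{S\ni j}$. Lemma 5 bounds the error from below by $\frac12-\sqrt{r/(2r^*)}$.

The two changes total at most $2^{-\lambda/2}$. Since $r^*\le2^\Lambda$, this is less than $(1-2^{-1/2})\sqrt{r/r^*}$, and the theorem follows. ∎

In particular, error at most $1/3$ requires $r\ge r^*/36$. The two main cases are as follows.

| Hardness of LWE | Code length $r^*$ |
|---|---|
| $\lambda=n^\kappa$ with $3/4<\kappa<1$ | $2^{(\log(1/\gamma))^{4-3/\kappa-o(1)}}$ |
| $\lambda=n/\log n$ | $\gamma^{-\Theta((\log\log(1/\gamma))^{-21})}$ |

Taking $\kappa$ close to 1 gives the bound in the abstract. By averaging over the keys, each learner has a fixed $\gamma$-realizable distribution on which it makes at least $N(\frac12-\sqrt{r/r^*})$ expected mistakes in its $N$ rounds.

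Longer codes do not help with the similarity loss.

**Corollary 7.** *In the setting of Theorem 6, let a learner of cost at most $2^{\lambda/9}$ hash both points to $r$ bits, for any $r$. In every round,*
$$\mathbb E[R]\ge\frac{\beta r-\alpha}2-\frac r{\sqrt{r^*}}.$$

*Proof.* For each $k\le r$, apply Theorem 6 to the one-bit learner that predicts $h_k^t(\mathbf x)h_k^t(\mathbf y)$. This gives $\mathbb E[s\,h^t_k(\mathbf x)h^t_k(\mathbf y)]\le2/\sqrt{r^*}$. Since $D_h=\frac12\sum_k(1-h^t_k(\mathbf x)h^t_k(\mathbf y))$ and $s$ is uniform, $\mathbb E[sD_h]\ge-r/\sqrt{r^*}$. Dropping the maxima in the definition of $R$ gives $\mathbb E[R]\ge(\beta r-\alpha)/2+\mathbb E[sD_h]$. ∎

Take $\alpha=0$ and a fixed $\beta$, as in the experiments of [1]. The constant hash function has expected loss $\beta r/2$, and $r$ copies of $\operatorname{sgn}(\mathbf u^T\mathbf x)$ have loss zero. Every learner covered by Corollary 7 has loss at least $(1-o(1))\beta r/2$. Under our assumption, therefore, no polynomial-time method can guarantee expected cumulative loss $\mathrm{poly}(d,r,1/\gamma)\,N^{1-c}$ on $\gamma$-realizable streams, for any fixed $c>0$.

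### 5.2 Time and Code Length

The following upper bounds use standard arguments. We include them to show how close Theorem 6 comes to what can be achieved.

**Proposition 8.** *Consider any $\gamma$-realizable sequence of $N\ge2$ triples, fixed in advance.*

*(a) With no limit on time, one linear bit suffices for at most $d\ln(5/\gamma)$ expected mistakes.*

*(b) With $r=\lceil2\pi^2\gamma^{-4}\ln N\rceil$ linear bits and the rule "similar if $D_h<r/2$", there is a learner with at most $4\gamma^{-4}+1$ expected mistakes. It uses polynomially many arithmetic operations, Gaussian draws and eigendecompositions.*

*Proof.* (a) Take a $\gamma/2$-net of the unit sphere with at most $(5/\gamma)^d$ points. In each round, hash with a uniform net point among those consistent with the past. The mistake probability equals the fraction $\phi_t$ of these points that round $t$ eliminates. A point near $\mathbf u$ always survives, so $\sum_t\phi_t\le-\sum_t\ln(1-\phi_t)\le d\ln(5/\gamma)$.

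(b) We follow [5]–[7]. Maintain a positive semidefinite matrix $\boldsymbol\Sigma$ of Frobenius norm at most 1, initially zero. Whenever $s\,\mathbf x^T\boldsymbol\Sigma\mathbf y\le\gamma^2/2$, add $\frac{\gamma^2}4s(\mathbf x\mathbf y^T+\mathbf y\mathbf x^T)$ and project back onto this convex set. Each update decreases $\|\boldsymbol\Sigma-\mathbf u\mathbf u^T\|_F^2$ by at least $\gamma^4/4$, so there are at most $4\gamma^{-4}$ updates.

In each round, hash with $r$ independent projection vectors drawn from $\mathcal N(0,\boldsymbol\Sigma)$. In a round without an update, the arcsine formula for Gaussian signs gives
$$\mathbb E[s\,h_k(\mathbf x)h_k(\mathbf y)]\ge\tfrac2\pi\arcsin(\gamma^2/2)\ge\gamma^2/\pi.$$
By Hoeffding's inequality, such a round is a mistake with probability at most $1/N$. ∎

Part (a) shows that the obstacle in Theorem 6 is computational. Part (b) shows that, up to logarithms, its conclusion cannot extend beyond $\gamma^{-4}$ bits.

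## 6 Multi-Model Online Hashing

The multi-model scheme of [1] maintains $T$ hash functions. With $\alpha=0$, it reports a pair as similar when the two codes coincide in at least one model. This is also the usual rule for lookup in $T$ hash tables.

**Theorem 9.** *In the setting of Theorem 6, let a learner of cost at most $2^{\lambda/9}$ use this rule with $T$ hash functions of arbitrary form and length. In every round it errs with probability at least*
$$\frac12-2\sqrt{\frac{T\log r^*}{r^*}}.$$

*Proof.* We may assume $T\le r^*$, since the bound is otherwise negative. Replace each of the $T$ codes by $k=\lceil2\log r^*\rceil$ random parities of its bits, using the same parities for both points. Equal codes remain equal. The probability that some unequal pair of codes becomes equal is at most $T2^{-k}\le1/r^*$.

The result is a $Tk$-bit learner of cost at most $2^{\lambda/8}$. By Theorem 6, the original error is at least $\frac12-\sqrt{Tk/r^*}-1/r^*$, which implies the stated bound. ∎

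Constant advantage therefore requires $\Omega(r^*/\log r^*)$ tables, although one table with two buckets is perfect.

## 7 Conclusion & Discussion

Under near-exponential hardness of LWE, the existence of a compact code does not make any compact code efficiently learnable. On noiseless i.i.d. pairs that one hyperplane hashes perfectly, efficient learners need almost polynomially many bits or tables in $1/\gamma$. At similarity threshold zero, their similarity loss is essentially no better than that of a constant hash function.

The result has three limits. It does not reach a fixed power of $1/\gamma$, so the optimal code length for polynomial-time learners remains open between $r^*$ and roughly $\gamma^{-4}$. The proof needs $2^{n^\kappa}$-hardness with $\kappa>3/4$, and we do not know whether polynomial hardness suffices. Finally, the two points of a hard pair are strongly dependent, and the theorem says nothing about independently drawn points. Under our assumption, guarantees for efficiently learned short codes must use more than realizability and margin, such as a restriction on how pairs are drawn or labels on individual points.
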